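# A threshold theorem for feature selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many features a polynomial-time algorithm needs to approach the Bayes risk of the best feature subset of an arbitrary sample. Suppose that $k$ features have Bayes risk at most $\epsilon_1$ on $m$ examples, and that risk $\epsilon_2$ is requested, where $0\le\epsilon_1<\epsilon_2<1/2$ are fixed. Forward selection with a modified $Z$ criterion succeeds with

$$(1+o(1))\,\frac{\epsilon_2}{2(\epsilon_2-\epsilon_1)}\,k\log_2 m$$

features, and any smaller leading constant is NP-hard to achieve. When zero risk is requested, the threshold is $2k\ln m$. The same criterion gives a bound for top-down decision trees with no weak learning assumption.

*Keywords:* Feature selection; Bayes risk; Boosting; Hardness of approximation

## 1. Introduction

When features are removed from a sample, examples of different classes may come to share a description. The errors that this forces on every classifier make up the Bayes risk of the remaining features on the sample. Finding few features with small Bayes risk is a basic form of feature selection. The same quantity is known as the inconsistency rate (Liu and Setiono, 1996) and as the $g_3$ error of a functional dependency (Kivinen and Mannila, 1995). It also defines approximate reducts in rough set theory (Ślęzak, 2000).

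Nock and Sebban (2001) brought this risk into the boosting bound of Schapire and Singer (1998), and reported that forward selection benefits from optimizing a criterion $Z$ in place of the accuracy. Their theorem bounds the error of boosting on a fixed set of features. It leaves open how fast the Bayes risk itself can be made to fall as features are added, and which criterion makes it fall fastest.

The best subset cannot in general be found by sequential search (Cover and Van Campenhout, 1977), so one asks for approximations. If some $k$ features have zero risk, the problem is a set cover over pairs of examples, and a greedy algorithm finds about $2k\ln m$ features (Almuallim and Dietterich, 1994). Set cover gives a lower bound of about $k\ln m$ (Feige, 1998; Dinur and Steurer, 2014), which is attained when every example has its own class (Berman et al., 2005). Other guarantees concern the separation of pairs (Charikar et al., 2000; Moshkov et al., 2008), or information gain under conditional independence (Krause and Guestrin, 2005). These do not compare the risk obtained with a non-zero optimum on arbitrary data.

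This paper settles that comparison. Theorem 2 is a boosting bound for forward selection, valid for all samples and any number of classes. Theorem 3 shows that the resulting number of features is optimal among polynomial-time algorithms unless P = NP, including its leading constant. Theorem 4 closes the factor of two in the noise-free problem.

## 2. Forward selection with conflicting examples

Let $LS$ be a sample of $m\ge2$ examples $(\boldsymbol x_j,y_j)$, which we identify with their indices. Feature $l$ takes the value $x_{jl}$ on example $j$. Features and classes have arbitrary finite ranges.

For $C\subseteq LS$, let $n^c(C)$ be the number of examples of class $c$ in $C$, and put

$$r(C)=|C|-\max_c n^c(C),\qquad P(C)=|C|^2-\sum_c n^c(C)^2 .$$

Thus $r(C)$ counts the errors of a majority vote. The quantity $P(C)$ counts the *conflicts* of $C$, that is, its ordered pairs of examples with different classes. Since $P(C)=\sum_c n^c(C)(|C|-n^c(C))\ge |C|\,r(C)$, we have

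$$r(C)\le\sqrt{P(C)}. \tag{1}$$

A set $U$ of features partitions $LS$ into cells of examples that agree on $U$. Define

$$\epsilon^*(U)=\frac1m\sum_{C\text{ cell of }U}r(C),\qquad \epsilon_k^*=\min_{|U|\le k}\epsilon^*(U).$$

The Bayes risk $\epsilon^*(U)$ is the least error on $LS$ of a classifier that reads only $U$. The noise-free result is as follows.

**Theorem 1** (Almuallim and Dietterich, 1994, with the greedy set cover bound). *If $\epsilon_k^*=0$, repeatedly adding the feature that separates the most remaining conflicts reaches zero Bayes risk with at most $\lceil 2k\ln m\rceil$ features.*

For $1\le\gamma\le2$ and a family $\mathcal A$ of disjoint sets of examples, define

$$Z_\gamma(\mathcal A)=\sum_{C\in\mathcal A}P(C)^{\gamma/2},\qquad \kappa_\gamma=2-2^{2-\gamma}.$$

With two classes, $Z_1$ is proportional to $\sum_C\sqrt{n^+(C)n^-(C)}$, the $Z$ criterion of Kearns and Mansour (1996) and Schapire and Singer (1998). At the other end, $Z_2$ is the criterion of Theorem 1.

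The algorithm must also decide which conflicts to treat as noise. It does so with a linear program, using a simplex relaxation in the style of Călinescu et al. (2000). There is a weight $z_l\ge0$ for each feature, and a probability vector $f_j$ over the classes for each example. With $\xi_j=1-f_j(y_j)$, the program is

$$\min\sum_j\xi_j\quad\text{subject to}\quad\sum_l z_l=k,\qquad \tfrac12\|f_i-f_j\|_1\le\sum_{l:\,x_{il}\ne x_{jl}}z_l\quad\text{for all }i,j. \tag{2}$$

Write $\xi(C)=\sum_{j\in C}\xi_j$. Fig. 1 gives the algorithm.

> **Select**$(LS,k,\delta,\gamma,T)$:
>
> 1. Solve (2). Set $U=\emptyset$ and $\mathcal A=\{LS\}$.
> 2. Repeat $T$ times:
>    - Discard from $\mathcal A$ every $C$ with $(1-\delta)\,r(C)\le\xi(C)$.
>    - Choose the feature that minimizes $Z_\gamma(\mathcal A)$ once every member of $\mathcal A$ is split by its values.
>    - Add this feature to $U$ and perform the splits.
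> 3. Return $U$.

*Fig. 1. Forward selection with the criterion $Z_\gamma$.*

**Theorem 2.** *For every sample, $k\ge1$, $0<\delta<1$ and $1<\gamma\le2$, Select returns at most $T$ features, with*

$$\epsilon^*(U)\le\frac{\epsilon_k^*}{1-\delta}+m^{\gamma-1}\Big(1-\frac{\kappa_\gamma\delta}{k}\Big)^T. \tag{3}$$

*If $\gamma=2$ and $T\ge(2k/\delta)\ln m$, the last term can be omitted.*

The proof uses two lemmas. When $P(C)>0$, let $s_l(C)$ be the fraction of the conflicts of $C$ that feature $l$ separates.

**Lemma 1.** *Let $P(C)>0$. Every $G\subseteq C$ satisfies*

$$r(G)\ge r(C)\,P(G)/P(C), \tag{4}$$

*and every feasible solution of (2) satisfies*

$$\xi(C)\ge r(C)\Big(1-\sum_l z_ls_l(C)\Big). \tag{5}$$

**Proof.** If $r(G)=0$, then $P(G)=0$ and (4) holds. Otherwise it suffices to show that adding one example to $G$ does not decrease $P(G)/r(G)$.

An example of class $c$ increases $P$ by $2(|G|-n^c(G))$, and increases $r$ by 0 or 1. Only the second case matters. In that case $c$ is not a majority class of $G$. Fix a majority class. Each unordered conflict of $G$ can be listed with a non-majority example first and an example outside class $c$ second: put its member of class $c$ first if it has one, and any non-majority member first otherwise. Hence $P(G)\le 2r(G)(|G|-n^c(G))$, and the ratio does not decrease. This proves (4).

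Now let $G_{c,u}=\{j\in C:f_j(c)>u\}$. By (4),

$$\begin{aligned}
\xi(C)&=\sum_c\int_0^1|\{j\in G_{c,u}:y_j\ne c\}|\,du\ \ge\ \sum_c\int_0^1 r(G_{c,u})\,du\\
&\ge\frac{r(C)}{P(C)}\sum_c\int_0^1P(G_{c,u})\,du
=\frac{r(C)}{P(C)}\sum_{(i,j)}\sum_c\min\{f_i(c),f_j(c)\},
\end{aligned}$$

where $(i,j)$ ranges over the conflicts of $C$. The inner sum equals $1-\frac12\|f_i-f_j\|_1$, so the constraints in (2) give (5). □

**Lemma 2.** *Let $P(C)>0$ and $1<\gamma\le2$. If feature $l$ splits $C$ into the sets $C_v$, then*

$$\sum_vP(C_v)^{\gamma/2}\le\big(1-\kappa_\gamma s_l(C)\big)P(C)^{\gamma/2}.$$

**Proof.** Put $u_v=\sqrt{P(C_v)/P(C)}$, so that $\sum_vu_v^2=1-s_l(C)$. The vector formed by $\sqrt{P(C_v)}$ and the class counts of $C_v$ has Euclidean norm $|C_v|$. Adding these vectors and using the triangle inequality gives

$$\Big(\sum_v\sqrt{P(C_v)}\Big)^2+\sum_cn^c(C)^2\le|C|^2,\qquad\text{that is,}\qquad\sum_vu_v\le1. \tag{6}$$

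With $\kappa=\kappa_\gamma$ and $g(u)=u^{\gamma-1}-\kappa u$, the claim reads $\sum_vu_vg(u_v)\le1-\kappa$. The function $g$ is concave, with $g(0)=0$ and $g(1/2)=g(1)=1-\kappa$. It is therefore non-negative and non-decreasing on $[0,1/2]$. If every $u_v\le1/2$, the claim follows from (6).

Otherwise one $u_v$ equals $(1+x)/2$ with $0<x\le1$, and the others add up to at most $(1-x)/2$. Then

$$\sum_vu_vg(u_v)\le\frac{1+x}2\,g\Big(\frac{1+x}2\Big)+\frac{1-x}2\,g\Big(\frac{1-x}2\Big)=2^{1-\gamma}\sum_{j\ge0}\binom{\gamma}{2j}x^{2j}-\kappa\,\frac{1+x^2}2 .$$

Each $\binom\gamma{2j}$ is non-negative for $1<\gamma\le2$, so the right-hand side is a convex function of $x^2$. It equals $1-\kappa$ at $x=0$ and at $x=1$, which proves the claim. □

**Proof of Theorem 2.** Take an optimal set of at most $k$ features. Choose weights of total $k$ that are at least 1 on this set, and let $f_j$ be the point mass at the class predicted by its Bayes rule. This is feasible for (2), so the optimal solution has $\xi(LS)\le m\epsilon_k^*$.

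A set $C$ that survives a discarding step has $\xi(C)<(1-\delta)r(C)$. Hence $P(C)>0$, and (5) gives $\sum_lz_ls_l(C)>\delta$. Draw feature $l$ with probability $z_l/k$. By Lemma 2, the expected value of $Z_\gamma$ after splitting is at most $1-\kappa_\gamma\delta/k$ times its value before. The chosen feature does at least as well, and discarding never increases $Z_\gamma$. At the end, therefore,

$$Z_\gamma(\mathcal A)\le m^\gamma(1-\kappa_\gamma\delta/k)^T. \tag{7}$$

The discarded sets and the final members of $\mathcal A$ partition $LS$, and each is a union of cells of $U$. Predict a majority class on each of them. On the discarded sets this makes at most $\xi(LS)/(1-\delta)$ errors. On the others it makes at most $Z_\gamma(\mathcal A)$ errors, by (1) and because $P(C)$ is an integer. This proves (3).

If $\gamma=2$ and $T\ge(2k/\delta)\ln m$, then (7) makes the integer $Z_2(\mathcal A)$ smaller than 1, so it is zero. □

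Neither of the classical criteria has such a guarantee on its own.

First, take four groups of $m/4$ examples, with $(x_1,x_2)=00,11$ positive and $01,10$ negative. Match the two positive groups, and add one indicator feature for each matched pair. Here $\epsilon_2^*=0$. As long as only indicators have been selected, neither $x_1$ nor $x_2$ changes any class proportion, while each new indicator improves the accuracy, the Gini index, the entropy and $Z$. Forward selection with any of these criteria has risk $1/2-2T/m$ after $T\le m/4$ steps.

Second, take $10h$ pairs of examples of opposite classes, with $h\ge2$, each pair having its own value of $x_1$. Add $20h$ positive and $h$ negative examples sharing one more value of $x_1$. Let $x_2$ indicate the paired negatives, and give each of the other $h$ negatives its own indicator. Feature $x_2$ alone has risk $1/41$. The algorithm of Theorem 1 selects $x_1$ and then all $h=m/41$ indicators before $x_2$. Until then its risk is at least $10/41$.

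## 3. The exact threshold

**Theorem 3.** *Fix rationals $0\le\epsilon_1<\epsilon_2<1/2$, and let*

$$\theta=\frac{\epsilon_2}{2(\epsilon_2-\epsilon_1)} .$$

*(i) Given $k$ and a sample with $\epsilon_k^*\le\epsilon_1$, one can find in polynomial time at most $(\theta+o(1))\,k\log_2m$ features with Bayes risk at most $\epsilon_2$.*

*(ii) For every constant $\theta'<\theta$, it is NP-hard to distinguish samples with $\epsilon_k^*\le\epsilon_1$ from samples on which every set of at most $\theta'k\log_2m$ features has Bayes risk above $\epsilon_2$. This holds with binary features and two classes, $k$ being part of the input.*

For example, even when $k$ features have zero risk, reaching risk $0.49$ in polynomial time takes about $\frac12k\log_2m$ features in the worst case, unless P = NP. Also, $\theta$ is unbounded as $\epsilon_2$ approaches a positive $\epsilon_1$. So Theorem 1 has no analogue without slack: approximating the smallest subset of a prescribed positive risk within $O(\log m)$ is NP-hard.

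**Theorem 4.** *For every constant $\theta'<2$, it is NP-hard to distinguish samples with $\epsilon_k^*=0$ from samples on which every set of at most $\theta'k\ln m$ features has non-zero Bayes risk. This holds with binary features and two classes.*

**Proof of Theorem 3(i).** For large $m$, put $\alpha=(\ln m)^{-1/2}$, $\gamma=1+\alpha$ and $\delta=(1-\alpha)(1-\epsilon_1/\epsilon_2)$. Then $\epsilon_1/(1-\delta)\le\epsilon_2-\alpha(\epsilon_2-\epsilon_1)$. By (3), it suffices to take

$$T=\Big\lceil\frac{k}{\kappa_\gamma\delta}\Big(\alpha\ln m+\ln\frac1{\alpha(\epsilon_2-\epsilon_1)}\Big)\Big\rceil .$$

Since $\kappa_\gamma=(2\ln2+o(1))\alpha$, this is $(\theta+o(1))k\log_2m$. Evaluating $Z_\gamma$ to relative precision $\alpha^2/k$ affects only the $o(1)$ term. □

For the lower bound, the class will be split into two shares, each useless without the other. Secret sharing was used in hardness proofs for learning by Hirahara (2022). The main obstacle here is that a selector could spend all its features on a small part of the sample, memorize that part, and so lower the risk cheaply. We prevent this by bundling vertices along expander walks, a device related to the fortification of Moshkovitz (2014).

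We use four published results. Throughout, $\eta\in(0,1/5)$ is a small rational constant.

**(a) Label cover.** An instance consists of a biregular bipartite graph $(V,W,E)$, an alphabet $\Sigma$, and maps $\pi_e:\Sigma\to\Sigma$. A labeling $\lambda$ satisfies $e=(v,w)$ if $\pi_e(\lambda(v))=\lambda(w)$. A 3SAT formula of size $N$ reduces in polynomial time to an instance with $\log|\Sigma|=O(\sqrt{\log N})$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise no labeling satisfies more than a fraction $s=(\log N)^{-4}$.

Indeed, Moshkovitz and Raz (2010) obtain soundness $s_0$ with size $N^{1+o(1)}\mathrm{poly}(1/s_0)$ and $\log|\Sigma|\le\mathrm{poly}(1/s_0)$. Take $1/s_0$ to be a small power of $\log N$. Then apply $h$-fold parallel repetition for a large constant $h$, which gives soundness at most $(4s_0)^{h/4}$ (Dinur and Steurer, 2014). By taking disjoint copies, we may assume $|V|\ge N$.

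**(b) Expander walks** (Healy, 2008). Let $\mathcal B$ be the set of $t$-vertex walks $B=(B_1,\dots,B_t)$ in a constant-degree expander on $V$. Each $B_i$ is uniform on $V$ when $B$ is uniform. For a suitable $t=O(\log|\Sigma|)$ and every $f:V\to[0,1]$,

$$\Pr_B\Big[\frac1t\sum_if(B_i)>\mathbf E f+\eta^2\Big]\le\frac{\eta^2}{|\Sigma|}. \tag{8}$$

**(c) Small-bias sets** (Ta-Shma, 2017). In time $\mathrm{poly}(|\Sigma|/\beta)$, one can construct a multiset of $O(|\Sigma|/\beta^{2+\eta})$ vectors in $\{0,1\}^\Sigma$ on which every non-trivial $\pm1$-valued parity has mean at most $\beta$ in absolute value.

**(d) Anti-universal sets** (Naor et al., 1995). For fixed $d$, there is a family of $(d/(d-1))^\ell\,\ell^{O(\log\ell)}\log|\Sigma|$ maps $\Sigma\to\{1,\dots,d\}$ with the following property. Given at most $\ell$ labels and one forbidden value for each, some map avoids all the forbidden values. The family can be constructed in time polynomial in its size and $|\Sigma|$.

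Both reductions use the same features. Call the walks $B\in\mathcal B$ *bundles*. There is one feature $(B,b)$ for each bundle $B$ and each $b\in\Sigma^t$. Their number is $|V|\,2^{O(\log^2|\Sigma|)}$, which is polynomial in $N$.

A *port* of $w\in W$ is a triple $(B,i,e)$ in which $e$ is an edge joining $B_i$ to $w$. Every $w$ has the same number $q$ of ports. In a uniform port of a uniform $w$, the pair $(B,i)$ is uniform, and $e$ is a uniform edge at $B_i$. Feature $(B,b)$ *reads* the label $\pi_e(b_i)$ at the port $(B,i,e)$. It reads nothing at ports of other bundles.

A satisfying labeling $\lambda$ defines $|\mathcal B|$ *intended* features, one per bundle, with $b_i=\lambda(B_i)$. At each port of $w$, exactly one intended feature reads a label, and that label is $\lambda(w)$.

Given a set $U$ of features, let $\phi_w(a)$ be the fraction of the ports of $w$ at which some feature of $U$ reads $a$.

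**Lemma 3.** *Suppose that the formula is unsatisfiable and that $|U|\le L|\mathcal B|$, where $1\le L=O(\log N)$. Call $w$ light if $\sum_a\phi_w(a)\le(1+\eta)L$. Then at least a fraction $1-2\eta$ of $W$ is light, and*

$$\mathbf E_w\Big[\mathbf 1\{w\text{ light}\}\sum_a\phi_w(a)^2\Big]=o(1). \tag{9}$$

**Proof.** Let $U_B$ consist of the features of $U$ with bundle $B$, so that $\mathbf E_B|U_B|\le L$. At most $\min\{|U_B|,|\Sigma|\}$ labels are read at any port with bundle $B$.

Let $x$ be the fraction of $W$ that is not light. Let $f(v)$ be the fraction of the edges at $v$ that lead to such vertices, so that $\mathbf Ef=x$. The sum $\sum_a\phi_w(a)$ is the mean number of labels read at a port of $w$. Hence, by (8),

$$x(1+\eta)L\le\mathbf E_B\Big[\min\{|U_B|,|\Sigma|\}\,\frac1t\sum_if(B_i)\Big]\le(x+\eta^2)L+\eta^2 .$$

Since $L\ge1$, this gives $x\le2\eta$.

Next, give each $w$ a label that maximizes $\phi_w$. For each $v\in V$, draw a uniform pair $(B,i)$ with $B_i=v$, then a uniform $(B,b)\in U_B$, and give $v$ the label $b_i$. If $U_B$ is empty, use any label. For every $M>0$, at most a fraction $L/M$ of all ports have $|U_B|>M$. The expected fraction of satisfied edges is therefore at least

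$$\frac1M\Big(\mathbf E_w\max_a\phi_w(a)-\frac LM\Big).$$

It is also at most $s$. Taking $M=\sqrt{L/s}$ gives $\mathbf E_w\max_a\phi_w(a)\le2\sqrt{sL}$. The left-hand side of (9) is thus at most $2(1+\eta)L\sqrt{sL}=O((\log N)^{-1/2})$. □

**Proof of Theorem 3(ii).** Put $\epsilon_0=\epsilon_2/(1-5\eta)$, with $\eta$ small enough that $\epsilon_0\le1/2$. Set

$$\delta_0=1-\frac{\epsilon_1}{\epsilon_0},\qquad k=|\mathcal B|,\qquad \ell=\lceil A\log_2N\rceil,\qquad L=\frac{\ell}{2(1+\eta)^3\delta_0},$$

where $A$ is a large constant chosen below. Let $\mathcal R$ be the multiset in (c) for $\beta=\eta2^{-\ell/2}$. By Parseval's identity and the Cauchy–Schwarz inequality, any set of at most $\ell$ coordinates of a uniform $\rho\in\mathcal R$ is within total variation distance $\eta/2$ of uniform.

*The sample.* Let $p$ be the least prime exceeding $|\Sigma|$ and $q^2/(\eta\delta_0)$, and regard $\Sigma$ as a subset of $\mathbb Z_p$. Declare $\lceil\delta_0p\rceil$ residues *active*. For each $w$, assign the active residues cyclically to the $q^2$ ordered pairs of ports of $w$. A uniform residue is active with probability at least $\delta_0$. It is assigned to any given pair with probability at most $\delta_0/q^2+1/p\le(1+\eta)\delta_0/q^2$.

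There is one *block* for each $(w,\sigma,\tau)\in W\times\mathbb Z_p^2$. In this block, label $a$ is active if the residue $\sigma a+\tau$ is active. It then has a first and a second port, given by the pair assigned to that residue. For uniform $(\sigma,\tau)$, the residues of the labels are uniform and pairwise independent.

The block contains one example of class $y$ for each $(\rho,y)\in\mathcal R\times\{0,1\}$. For each active label $a$, a feature receives the bit $\rho_a$ if it reads $a$ at the first port of $a$. It receives the bit $\rho_a\oplus y$ if it reads $a$ at the second port. Its value is the sum modulo 2 of all the bits it receives.

Let $m_0$ be the number of these examples. Add examples of class 0 with all features zero, until there are $m=\lceil m_0/(2\epsilon_0)\rceil$ in total. Then

$$m=O\big(|W|\,p^2\,|\Sigma|\,2^{(1+\eta/2)\ell}\big),$$

so the construction takes polynomial time. The factor $|W|p^2|\Sigma|$ does not depend on $A$. We may therefore choose $A$ so that $m\le2^{(1+\eta)\ell}$ for large $N$, which gives

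$$L\ge\frac{\log_2m}{2(1+\eta)^4\delta_0}. \tag{10}$$

*Satisfiable formulas.* Predict the sum modulo 2 of the $k$ intended features. In a block where $\lambda(w)$ is active, this sum is $\rho_{\lambda(w)}\oplus\rho_{\lambda(w)}\oplus y=y$. In any other block it is 0, and errs on half of the examples. It is correct on the added examples. Hence

$$\epsilon_k^*\le\frac{m_0}{m}\cdot\frac{1-\delta_0}2\le\epsilon_0(1-\delta_0)=\epsilon_1 .$$

*Unsatisfiable formulas.* Let $|U|\le Lk$. In a given block, let $I$ be the set of active labels that $U$ reads at their first port, and $J$ the set that it reads at their second port.

Fix a light $w$ and draw $(\sigma,\tau)$ uniformly. The events $a\in I\cup J$ are pairwise independent, with probabilities at most $2(1+\eta)\delta_0\phi_w(a)$. So both the mean and the variance of $|I\cup J|$ are at most

$$2(1+\eta)^2\delta_0L=\ell/(1+\eta).$$

By Chebyshev's inequality, $\Pr[|I\cup J|>\ell]=O(1/\ell)$. Moreover,

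$$\Pr[I\cap J\ne\emptyset]\le(1+\eta)\sum_a\phi_w(a)^2 .$$

By Lemma 3, at least a fraction $1-2\eta-o(1)$ of all blocks therefore have $I\cap J=\emptyset$ and $|I\cup J|\le\ell$.

In such a block, the values of the features in $U$ are determined by the vector

$$\big((\rho_a)_{a\in I},\ (\rho_a\oplus y)_{a\in J}\big).$$

For either value of $y$, this vector is within distance $\eta/2$ of uniform. Every classifier reading $U$ thus errs on at least a fraction $(1-\eta)/2$ of the block. Since $m_0/m\to2\epsilon_0$, for large $N$ we obtain

$$\epsilon^*(U)\ge\frac{m_0}{m}\cdot\frac{1-4\eta}{2}>\epsilon_0(1-5\eta)=\epsilon_2 .$$

As $\eta\to0$, the coefficient of $\log_2m$ in (10) tends to $\theta$. It exceeds $\theta'$ for small enough $\eta$. □

The proof of Theorem 4 follows the partition systems of Feige (1998). The factor of two comes from hiding which of the two classes the intended features cover.

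**Proof of Theorem 4.** Fix a large constant $d$. Put $\ell=\lceil A\log_2N\rceil$ and $L=2\ell/((1+\eta)^2d)$, let $\mathcal R$ be the family in (d), and order $\Sigma$.

A block now consists of a vertex $w$, a sequence of $d$ ports of $w$, and a label $\tau$. In this block, class 0 *owns* the labels $a\le\tau$, and class 1 owns the others. The block has one example of class $y$ for each $(\rho,y)\in\mathcal R\times\{0,1\}$. A feature equals 1 on this example exactly when, for some $j$, it reads at the $j$th port a label $a$ that is owned by $y$ and has $\rho(a)=j$.

Add $O(\log N)$ binary features that identify the block. Let $k=(1+o(1))|\mathcal B|$ be their number plus $|\mathcal B|$. The number of blocks is polynomial in $N$ and does not depend on $A$. For large $A$ and $N$, we thus have $\ln m\le(1+\eta)\ell/(d-1)$, and so

$$L\ge\frac{2(d-1)}{(1+\eta)^3d}\,\ln m. \tag{11}$$

Suppose that the formula is satisfiable. In each block, every example of the class that owns $\lambda(w)$ has some intended feature equal to 1, and no example of the other class has one. Together with the block identifiers, this gives $\epsilon_k^*=0$.

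Suppose that it is unsatisfiable, and let $|U|\le L|\mathcal B|$. Apply Lemma 3 to $U$ without the identifiers. Draw $w$ uniformly, then $d$ independent uniform ports of $w$, and let $\Pi_j$ be the set of labels that $U$ reads at the $j$th port. By Markov's inequality, with probability at least $(1-2\eta)\eta/(1+\eta)$, the vertex $w$ is light and

$$\sum_j|\Pi_j|\le(1+\eta)^2dL=2\ell .$$

By (9), the probability that $w$ is light and two of the $\Pi_j$ intersect is $o(1)$. Some choice therefore has disjoint sets $\Pi_j$ of total size at most $2\ell$.

Choose $\tau$ so that each class owns at most $\ell$ of these labels. By (d), each class has an example in this block with $\rho(a)\ne j$ for all $j$ and all $a\in\Pi_j$ that the class owns. These two examples have the same identifiers and are zero on every other feature of $U$. Hence $\epsilon^*(U)>0$. The theorem follows from (11) by taking $d$ large and $\eta$ small. □

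## 4. An application

Kearns and Mansour (1996) proved that top-down tree induction with the criterion $Z$ is a boosting algorithm, provided that a weak hypothesis is available at every node. Criteria that count conflicts are known to compete with trees that determine the class exactly (Golovin et al., 2010; Cicalese et al., 2014). Lemmas 1 and 2 give a bound that needs neither condition.

Consider trees in which each internal node branches on the value of one feature. Let $\epsilon_k^{\rm tree}$ be the least error on $LS$ of such a tree of depth at most $k$. Grow a tree to depth $T$ by splitting each node on the feature that minimizes $Z_\gamma$ over its children, and label the leaves by majority. This procedure uses neither $k$, $\delta$, nor the linear program.

**Theorem 5.** *For $1<\gamma\le2$, and simultaneously for all $k\ge1$ and $0<\delta<1$, the error of this tree on $LS$ is at most*

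$$\frac{\epsilon_k^{\rm tree}}{1-\delta}+m^{\gamma-1}\Big(1-\frac{\kappa_\gamma\delta}{k+1}\Big)^T .$$

**Proof.** Let $\xi_j\in\{0,1\}$ indicate the errors of an optimal tree of depth at most $k$. Consider a node $C$ of the greedy tree with $\xi(C)<(1-\delta)r(C)$, and put $s=\max_ls_l(C)$.

For each feature $l$, choose the value with the largest $u_v$, in the notation of Lemma 2, and call that number $u$. By (6), we have $1-s\le u$ and $1-s\le u^2+(1-u)^2$. Hence $1-u^2\le s+s^2$. Restricting $C$ to the chosen value of one feature thus removes at most a fraction $s+s^2$ of its conflicts.

Follow the chosen values down the optimal tree, and let $G$ be the part of $C$ that reaches the resulting leaf. Then $P(G)\ge(1-k(s+s^2))P(C)$. The optimal tree is constant on $G$, so (4) gives

$$\xi(C)\ge r(G)\ge\big(1-k(s+s^2)\big)r(C).$$

Therefore $k(s+s^2)>\delta$, which forces $s\ge\delta/(k+1)$. By Lemma 2, the greedy split of $C$ multiplies its contribution to $Z_\gamma$ by at most $1-\kappa_\gamma\delta/(k+1)$.

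For the analysis, discard on each path the first node with $(1-\delta)r(C)\le\xi(C)$. These nodes are disjoint, and their subtrees make at most $m\epsilon_k^{\rm tree}/(1-\delta)$ errors. The remaining leaves have $Z_\gamma$ at most $m^\gamma(1-\kappa_\gamma\delta/(k+1))^T$, which bounds their errors by (1). □

Like the bound of Nock and Sebban (2001), all these results concern risk on the given sample. The number of examples needed to select features for an unknown distribution is a separate question, studied by Beretta et al. (2025).

## References

Almuallim, H., Dietterich, T.G., 1994. Learning Boolean concepts in the presence of many irrelevant features. Artificial Intelligence 69, 279–305.

Beretta, L., Harms, N., Koch, C., 2025. Feature selection and junta testing are statistically equivalent. arXiv:2505.04604.

Berman, P., DasGupta, B., Kao, M.-Y., 2005. Tight approximability results for test set problems in bioinformatics. J. Comput. System Sci. 71, 145–162.

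Călinescu, G., Karloff, H., Rabani, Y., 2000. An improved approximation algorithm for multiway cut. J. Comput. System Sci. 60, 564–574.

Charikar, M., Guruswami, V., Kumar, R., Rajagopalan, S., Sahai, A., 2000. Combinatorial feature selection problems. In: Proc. 41st FOCS.

Cicalese, F., Laber, E., Saettler, A., 2014. Diagnosis determination: decision trees optimizing simultaneously worst and expected testing cost. In: Proc. 31st ICML.

Cover, T.M., Van Campenhout, J.M., 1977. On the possible orderings in the measurement selection problem. IEEE Trans. Systems Man Cybernet. 7, 657–661.

Dinur, I., Steurer, D., 2014. Analytical approach to parallel repetition. In: Proc. 46th STOC.

Feige, U., 1998. A threshold of ln n for approximating set cover. J. ACM 45, 634–652.

Golovin, D., Krause, A., Ray, D., 2010. Near-optimal Bayesian active learning with noisy observations. In: Advances in Neural Information Processing Systems 23.

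Healy, A., 2008. Randomness-efficient sampling within NC¹. Computational Complexity 17, 3–37.

Hirahara, S., 2022. NP-hardness of learning programs and partial MCSP. In: Proc. 63rd FOCS.

Kearns, M., Mansour, Y., 1996. On the boosting ability of top-down decision tree learning algorithms. In: Proc. 28th STOC.

Kivinen, J., Mannila, H., 1995. Approximate inference of functional dependencies from relations. Theoret. Comput. Sci. 149, 129–149.

Krause, A., Guestrin, C., 2005. Near-optimal nonmyopic value of information in graphical models. In: Proc. 21st UAI.

Liu, H., Setiono, R., 1996. A probabilistic approach to feature selection: a filter solution. In: Proc. 13th ICML.

Moshkov, M., Piliszczuk, M., Zielosko, B., 2008. Partial Covers, Reducts and Decision Rules in Rough Sets. Springer.

Moshkovitz, D., 2014. Parallel repetition from fortification. In: Proc. 55th FOCS.

Moshkovitz, D., Raz, R., 2010. Two-query PCP with subconstant error. J. ACM 57 (5).

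Naor, M., Schulman, L.J., Srinivasan, A., 1995. Splitters and near-optimal derandomization. In: Proc. 36th FOCS.

Nock, R., Sebban, M., 2001. A Bayesian boosting theorem. Pattern Recognition Letters 22, 413–419.

Schapire, R.E., Singer, Y., 1998. Improved boosting algorithms using confidence-rated predictions. In: Proc. 11th COLT.

Ślęzak, D., 2000. Normalized decision functions and measures for inconsistent decision tables analysis. Fundamenta Informaticae 44, 291–319.

Ta-Shma, A., 2017. Explicit, almost optimal, epsilon-balanced codes. In: Proc. 49th STOC.
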